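# Tightness of Polylogarithmic-Level LP Relaxations for Integer Models with Few Disjoint Frustrated Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary pairwise models, the triplet LP relaxation of MAP inference is known to be tight when one variable meets every frustrated cycle. We replace this covering condition by a much weaker packing condition, at the price of a higher level of the Sherali–Adams hierarchy. Suppose that a model has $n$ variables, integer potentials of absolute value at most $B$, and at most $t$ vertex-disjoint frustrated cycles. We prove that a level polynomial in $t$ and $\log(nB)$ is tight. Already for $t=1$, this covers models that cannot be balanced without deleting $\Omega(\sqrt n)$ variables. For arbitrary real potentials and the same packing condition, level $O(t^6\log^4(1/\epsilon))$ removes all but an $\epsilon$ fraction of the gap of the local relaxation, independently of $n$. The result for integer potentials extends to bounded odd-cycle-packing treewidth.

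## 1 Introduction

A standard approach to finding a most likely (MAP) configuration of a graphical model is to optimize over pseudo-marginals that are consistent on clusters of $k$ variables. These form the Sherali–Adams polytope $\mathbb L_k$ (Sherali and Adams, 1990). The first two cases are the local polytope $\mathrm{LOC}=\mathbb L_2$ and the triplet polytope $\mathrm{TRI}=\mathbb L_3$. The relaxation LP+$\mathbb L_k$ is *tight* if its optimum equals the integral optimum.

In a binary pairwise model, a cycle is *frustrated* if it has an odd number of repulsive edges. A model without such cycles is *balanced*. Weller, Rowland and Sontag (2016) proved that LP+TRI is tight for *almost balanced* models, which become balanced when one variable is deleted.

Define the *packing number* of a model to be the largest number of vertex-disjoint frustrated cycles in it. An almost balanced model has packing number at most 1, but the converse fails badly. Escher walls with all edges repulsive have packing number 1, yet they can have treewidth $\Omega(\sqrt n)$ and require $\Omega(\sqrt n)$ deletions to become balanced (Reed, 1999; Fiorini et al., 2025). We show that a small packing number is nevertheless enough.

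Below, $C$ is a sufficiently large absolute constant and $\log$ has base 2.

**Theorem 1.** Consider a binary pairwise model on $n$ variables. Suppose that deleting some $s\ge0$ variables leaves packing number at most $t$.

1. If $t=0$, then LP+$\mathbb L_{s+2}$ is tight for all real potentials.
2. If $t\ge1$ and the potentials are integers of absolute value at most $B$, where $B\geq 1$, then LP+$\mathbb L_k$ is tight for every $k\ge s+(2t\log(2nB))^C$.

Part 1 is the familiar consequence of conditioning, and its case $s=1$ is the theorem for almost balanced models. Part 2 is our main result. It places no condition on the signs of singleton potentials or on the number of MAP configurations.

The next two results allow real potentials. Write $f^*$ for the minimum energy and $f^{\rm LOC}$ for the optimum of LP+LOC, and let $N=f^*-f^{\rm LOC}$.

**Theorem 2.** Suppose the packing number is at most $t$, where $t\ge1$. If $0<\epsilon\le\frac12$ and $k\ge Ct^6\log^4(1/\epsilon)$, then the optimum of LP+$\mathbb L_k$ is at least $f^*-\epsilon N$.

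**Theorem 3.** Suppose the packing number is at most $t$, where $t\ge1$. Suppose also that the MAP configuration is unique, and that every other configuration has energy at least $f^*+\Delta$, where $\Delta>0$. Then LP+$\mathbb L_k$ is tight for some $k=O\big(t^6\log^4(2t(1+N/\Delta))\big)$.

Models with small packing number may also be combined along a tree. The relevant width parameter, due to Choi et al. (2025), is defined in §8.

**Theorem 4.** Suppose a model on $n$ variables has OCP-treewidth at most $w$ and integer potentials of absolute value at most $B$, where $w,B\ge1$. Then LP+$\mathbb L_k$ is tight for some $k\le(2w\log(2nB))^{O(1)}$.

Our approach is as follows. We construct a random frustrated closed walk such that two independent copies often meet (§3). In a low-energy pseudo-marginal that rounding cannot improve, many meeting points are strongly correlated, even when they are almost deterministic (§4). A few conditionings therefore make many of them exponentially close to deterministic. We can then add singleton penalties that shrink $N$ at almost no cost (§5). For integer potentials, we show how to remove this cost completely (§6–7).

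### 1.1 Related Work

Building on Guenin (2001), Weller (2016) characterized the sign patterns for which LP+TRI is always tight, by forbidding an odd-$K_5$ minor in the signed suspension graph. That result settles level 3. It does not cover packing number 1, since LP+TRI can already fail on a repulsive $K_4$.

At higher levels, treewidth at most $k-1$ makes LP+$\mathbb L_k$ tight (Wainwright and Jordan, 2004), and Rowland, Pacchiano and Weller (2017) showed that this condition is not necessary. The power of the hierarchy has also been characterized under restrictions on the constraint language alone (Thapper and Živný, 2017) and on the structure alone (Carbonnel, Romero and Živný, 2018). On Escher walls, both the treewidth bound and conditioning on a balancing set require a level of order $\sqrt n$. To our knowledge, no polylogarithmic bound was known, even for $t=1$ and bounded integer potentials.

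The packing number has been studied extensively for the stable set problem. For $t=1$ there is a polynomial-time algorithm (Artmann, Weismantel and Zenklusen, 2017) and a specially constructed LP of quadratic size (Conforti et al., 2022). Fiorini et al. (2025) gave a polynomial-time algorithm for each fixed $t$, and Choi et al. (2025) extended it to bounded OCP-treewidth. Both use graph minor structure theory. For fixed $t$, these algorithms are asymptotically faster than solving our LP. Our subject is the tightness of the generic relaxation, and our proofs need no structure theorem.

We draw on several established ideas. The normal form in §2.3 is roof duality (Hammer, Hansen and Simeone, 1984). Cutting balls in an implication graph is a standard method for 2CNF deletion (Klein et al., 1997). Conditioning until correlations disappear comes from Barak, Raghavendra and Steurer (2011) and Raghavendra and Tan (2012); we use a logarithmic potential so that the method also detects rare events. Lemma 9 is modeled on the monotonicity formula for minimal surfaces.

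## 2 Preliminaries

### 2.1 Models and Relaxations

A model on a set $V$ of $n$ binary variables has energy, or negated score,

$$f(x)=\text{constant}-\sum_{i\in V}\theta_ix_i-\sum_{ij\in E}W_{ij}x_ix_j .$$

An edge is attractive if $W_{ij}>0$ and repulsive if $W_{ij}<0$. A MAP configuration minimizes $f$.

A *pseudo-marginal* $q\in\mathbb L_k$ assigns a distribution to every set of at most $k$ variables, consistently under marginalization. We write $f(q)$ for the expected energy, computed term by term. A distribution on full configurations belongs to every $\mathbb L_k$. The point mass at $x$ is denoted by $\delta_x$.

The vertices of LOC are half-integral (Padberg, 1989). Hence, for integer potentials, the gap $N=N(f)$ is a nonnegative multiple of $\frac12$.

### 2.2 Literals, Conditioning and Rounding

A *literal* is $x_i$ or $1-x_i$, and $\bar a=1-a$ is the negation of a literal $a$. Given $q$, put

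$$p_a=q(a=0),\qquad y_{ab}=q(a=1,\ b=0).$$

Then

$$p_b-p_a\le y_{ab},\qquad q(a\ne b)=2y_{ab}+p_a-p_b. \tag{1}$$

For variables $v,w$, define the *uncertainty* and the distance up to flipping by

$$u_v=\min\{q(x_v=0),\,q(x_v=1)\},\qquad d(v,w)=\min\{q(x_v\ne x_w),\,q(x_v=x_w)\}.$$

On $\mathbb L_3$, both $q(a\neq b)$ and $d$ satisfy the triangle inequality.

We use two operations on pseudo-marginals.

- *Conditioning* $q\in\mathbb L_k$ on a variable expresses it as a mixture of at most two members of $\mathbb L_{k-1}$, in each of which that variable is deterministic. For $k\ge3$, the average energy is preserved.
- *Rounding at* $r\in(0,\frac12)$ replaces every literal with $p_a\le r$ by the constant 1, and its negation by 0. The result remains in $\mathbb L_k$, and no uncertainty increases.

Call $q$ *stable* if no rounding strictly decreases $f(q)$. We *stabilize* $q$ by applying strictly improving roundings for as long as possible. This terminates because each one makes another variable deterministic. Any distribution supported on MAP configurations is already stable.

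### 2.3 The Implication Graph

In a digraph on the literals, the *contrapositive* of an arc $(a,b)$ is $(\bar b,\bar a)$. A *contradiction* is a closed directed walk that visits both some literal and its negation.

**Lemma 5** (Normal form). There is a digraph $D$ on the literals, with arc weights $c_{ab}>0$ and invariant under contraposition, such that

$$f(q)=f^{\rm LOC}+\sum_{(a,b)\in D}c_{ab}\,y_{ab}\qquad\text{for all }q\in\mathrm{LOC}. \tag{2}$$

Moreover, the variables visited by any contradiction in $D$ contain a frustrated cycle of the model.

*Proof.* By LP duality, $f-f^{\rm LOC}$ is a nonnegative combination of literals and of products of two literals on distinct variables.

Suppose a pair $ij$ carries a product of type $x_ix_j$ or $\bar x_i\bar x_j$, and also a product of type $x_i\bar x_j$ or $\bar x_ix_j$. These two products share a literal, so the identity $ab+a\bar b=a$ lets us eliminate one of them. After repeating this, each pair carries at most one type. Comparing coefficients of $x_ix_j$ shows that the first type occurs only on repulsive edges and the second only on attractive edges.

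Represent a product $a\bar b$ by the arcs $(a,b)$ and $(\bar b,\bar a)$, each with half its coefficient. Represent a single literal $a$ by the arc $(a,\bar a)$. This gives (2).

No closed walk uses an arc $(a,\bar a)$. Otherwise there is a path from $\bar a$ to $a$, and by (1) the sum of $y$ along it is at least $p_a-p_{\bar a}=1-2y_{a\bar a}$. The sum in (2) would then be positive everywhere on LOC, although its minimum is 0.

Every other arc changes polarity exactly when its edge is repulsive. A walk from $a$ to $\bar a$ along such arcs therefore projects to a closed walk with an odd number of repulsive edges. This contains a frustrated cycle. $\square$

## 3 Results on the Structure of Contradictions

In §3 and §4, we fix a model with packing number at most $t$, together with its digraph $D$. Put $K=256t$.

**Lemma 6** (A random contradiction with low congestion). If $t=0$ then $N=0$. If $N>0$, there is a finitely supported distribution $\pi$ on contradictions such that a walk drawn from $\pi$ uses each arc $(a,b)$ at most $Kc_{ab}/N$ times in expectation.

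*Proof.* Consider the LP that fractionally packs contradictions within the capacities $c$. It suffices to use contradictions made of two simple paths, so the LP is finite. Its dual minimizes $c\cdot\ell$ over arc lengths $\ell\ge0$ for which every contradiction has length at least 1. By averaging, we may take an optimal $\ell$ that is invariant under contraposition. We shall show that $N\le K\,c\cdot\ell$. Normalizing an optimal packing then gives $\pi$.

Let $D_1=D$. As long as $D_i$ has a contradiction, choose a shortest one $P_i$, of length $\Lambda_i\ge1$. Obtain $D_{i+1}$ by removing both literals of every variable on $P_i$. By Lemma 5, there are at most $t$ such stages.

Fix a stage, and let $\mathrm{dist}$ denote directed distance in $D_i$. Call a literal $a$ *far* if $\mathrm{dist}(a,\bar a)\ge\Lambda_i/2$. By the choice of $P_i$, at least one of $a,\bar a$ is far. Split $P_i$ greedily into at most 8 runs of consecutive literals, each of length at most $\Lambda_i/8$. In each run, choose up to two *centers*:

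- the first far literal, if there is one;
- the negation of the last literal in the initial segment of non-far literals, if that segment is nonempty.

All centers are far. Since $\mathrm{dist}(\bar b,\bar z)=\mathrm{dist}(z,b)$, every variable on $P_i$ has a literal within distance $\Lambda_i/8$ from some center.

For each center $a$, draw $r$ uniformly from $[\Lambda_i/8,\Lambda_i/4)$ and form the ball $\{z:\mathrm{dist}(a,z)\le r\}$. This ball cannot contain both $z$ and $\bar z$, since that would give

$$\mathrm{dist}(a,\bar a)\le\mathrm{dist}(a,z)+\mathrm{dist}(a,\bar z)<\Lambda_i/2 .$$

Cut all arcs of $D_i$ that leave the ball, together with their contrapositives. An arc $e$ leaves a given ball with probability at most $8\ell_e$. There are at most $16t$ balls in total, so the expected weight of cut arcs is at most $256t\,c\cdot\ell$.

Suppose that a contradiction $P$ in $D$ has no cut arc, and take the largest $i$ with $P\subseteq D_i$. Then $P$ shares a variable with $P_i$. Hence $P$ or its contrapositive meets a ball of stage $i$, and so lies entirely inside that ball. This is impossible, because the ball contains no complementary pair.

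By the satisfiability criterion for 2CNF formulas (Aspvall, Plass and Tarjan, 1979), an implication graph without contradictions has a satisfying assignment. Thus some configuration has $a\bar b=0$ on every uncut arc. By (2), $N$ is at most the weight of the cut arcs. Taking expectations completes the proof. $\square$

For the rest of §3 and §4, assume $N>0$ and fix $\pi$.

**Definition 7.** For each ordered pair of walks $P,Q$ in the support of $\pi$ that share a variable, choose one shared variable $w(P,Q)$. The *meeting measure* $\rho$ on $V$ is

$$\rho(w)=\Pr\big[\,P,Q\text{ share a variable and }w(P,Q)=w\,\big],$$

where $P$ and $Q$ are drawn independently from $\pi$.

No $t+1$ contradictions are pairwise variable-disjoint. The theorem of Motzkin and Straus (1965) says that, in a graph without a clique of size $t+1$, two independent and identically distributed vertices are adjacent with probability at most $1-1/t$. Applied to the disjointness graph of the walks, it gives

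$$1/t\le\rho(V)\le1. \tag{3}$$

**Lemma 8** (Penalties raise the local bound). Let $Z\subseteq V$, and choose a literal $z_w$ of each $w\in Z$. Put $\lambda_w=N\rho(w)/K$ and $g=f+\sum_{w\in Z}\lambda_w\bar z_w$. Then

$$g^{\rm LOC}\ge f^{\rm LOC}+\frac{N\rho(Z)}{2K}.$$

*Proof.* Fix $q\in\mathrm{LOC}$, and let $y(P)$ be the sum of $y$ along a contradiction $P$. By (1), the values of $p$ on $P$ differ by at most $y(P)$. They include two values that sum to 1. Hence both literals of every variable on $P$ satisfy $p_z+y(P)\ge\frac12$. Averaging over pairs with $w(P,Q)\in Z$ gives

$$\frac{\rho(Z)}2\le\sum_{w\in Z}\rho(w)p_{z_w}+\mathbb E_\pi\,y(P)\le\sum_{w\in Z}\rho(w)p_{z_w}+\frac KN\big(f(q)-f^{\rm LOC}\big).$$

Multiply by $N/K$. $\square$

## 4 Results for Stable Pseudo-marginals

### 4.1 Energy Near Almost Deterministic Variables

For $0<r<\frac12$, call an arc $(a,b)$ *settled* if $\min(p_b,p_{\bar a})\le r$. Define

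$$J_{ab}(r)=\begin{cases}y_{ab}&\text{if $(a,b)$ is settled},\\ (r-p_a)_++(r-p_{\bar b})_+&\text{otherwise.}\end{cases}$$

For $r\ge\frac12$, put $J_{ab}(r)=y_{ab}$. Let $I(r)=\sum_{(a,b)\in D} c_{ab}J_{ab}(r)$.

**Lemma 9** (Monotonicity). If $q$ is stable and $f(q)\le f^*$, then $I(r)\le2rN$ for all $r>0$.

*Proof.* For $r\ge\frac12$ this follows from (2), so let $r<\frac12$.

First we check that $J_{ab}(r)\le y_{ab}$. On an unsettled arc, both $p_b$ and $p_{\bar a}$ exceed $r$. If only one summand of $J_{ab}$ is positive, it is less than $p_b-p_a=p_{\bar a}-p_{\bar b}$. If both are positive, their sum is less than $1-p_a-p_{\bar b}=p_b-p_a$. In either case, (1) applies. It follows that $I(r)\le N$. It also follows that the piecewise linear function $I$ can only jump upward as arcs become settled.

For an unsettled arc, let $m_{ab}$ count how many of the inequalities $p_a\le r$ and $p_{\bar b}\le r$ hold. For a settled arc, let $m_{ab}=0$. Away from finitely many breakpoints, $I'(r)=\sum c_{ab}m_{ab}$.

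Rounding at $r$ sets $y_{ab}$ to 0 on a settled arc. On an unsettled arc, it increases $y_{ab}$ by at most

$$p_a\mathbf 1[p_a\le r]+p_{\bar b}\mathbf 1[p_{\bar b}\le r].$$

In both cases the change is at most $rm_{ab}-J_{ab}(r)$. Stability therefore gives $I(r)\le rI'(r)$. Thus $I(r)/r$ is nondecreasing on $(0,\frac12)$, and its limit at $\frac12$ is at most $2N$. $\square$

### 4.2 Correlation at Every Scale

By a *dyadic interval* we mean $(r/4,r/2]$, where $r\in\{1,\frac12,\frac14,\dots\}$. The essential feature of the next lemma is that its bound does not depend on how small the uncertainties are.

**Lemma 10** (A large correlated set). Let $q\in\mathbb L_3$ be stable, with $f(q)\le f^*$. Suppose $A\subseteq V$ has $\rho(A)\ge\omega>0$, and the uncertainties of its members lie in at most $T$ dyadic intervals. Then there are $v\in A$ and $A'\subseteq A$ such that

$$\rho(A')\ge\frac{c_0\,\omega^2}{t^2T^2}\qquad\text{and}\qquad d(v,w)\le\frac{\min(u_v,u_w)}{32}\quad\text{for all }w\in A',$$

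where $c_0\in(0,1)$ is an absolute constant.

*Proof.* Choose $r$ so that $A_r=\{w\in A:r/4<u_w\le r/2\}$ has measure at least $\omega/T$.

*Lengths at scale $r$.* Let $\psi(a)$ be the Lebesgue measure of $[0,p_a]\cap\big([0,r]\cup[1-r,1]\big)$. Every arc satisfies $\psi(b)-\psi(a)\le J_{ab}(r)$. When $J_{ab}=y_{ab}$, this follows from (1). Otherwise, the two summands of $J_{ab}$ bound the parts of $[p_a,p_b]$ lying in $[0,r]$ and in $[1-r,1]$.

Give the arc $(a,b)$ the length

$$\mathrm{len}(a,b)=2J_{ab}(r)+\psi(a)-\psi(b)\ \ge\ |\psi(a)-\psi(b)|.$$

The $\psi$ terms cancel around a closed walk. By Lemmas 6 and 9,

$$\mathbb E_\pi\,\mathrm{len}(P)\le\frac{2K}{N}I(r)\le4Kr .$$

Split each walk greedily into *stretches* of consecutive literals, each of length at most $r/256$. Every stretch except the last, together with its following arc, is longer than $r/256$. So the expected number of stretches is at most $S:=1+1024K$.

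*Variables in one stretch are close.* Suppose a stretch contains a variable of $A_r$. If $r<\frac12$, the corresponding literal has $p\le r/2$ or $p\ge1-r/2$. Since $\psi$ varies by at most $r/256$ on the stretch, either all its literals have $p<r$, or all have $p>1-r$. In both cases, each of its arcs satisfies

$$\mathrm{len}(a,b)=2y_{ab}+p_a-p_b=q(a\ne b).$$

If $r\ge\frac12$, this identity holds on all arcs. Hence any two variables of the stretch have $d\le r/256$.

*Linking stretches.* Form a bipartite graph with a copy of all stretches on each side. For each pair with $w(P,Q)\in A_r$, choose a stretch of $P$ and a stretch of $Q$ containing that variable. Join the first, on the left, to the second, on the right, by an edge of mass $\pi(P)\pi(Q)$ labeled $w(P,Q)$. The total edge mass is at least $\omega/T$.

Give a stretch of $P$ the weight $\pi(P)$, so that each side has total weight at most $S$. Define the degree of a node to be its incident edge mass divided by its weight. Put $\gamma=\omega/(2ST)$, and repeatedly delete nodes of degree less than $\gamma$. The total edge mass deleted is less than $2S\gamma=\omega/T$. Thus a nonempty graph of minimum degree at least $\gamma$ remains.

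Choose a remaining left node, and let $v$ be the label of one of its edges. Its neighbors have total weight at least $\gamma$, so the edges at those neighbors have total mass at least $\gamma^2$. Let $A'$ be the set of labels of these edges. Then $\rho(A')\ge\gamma^2$. Each $w\in A'$ is linked to $v$ through two stretches, so

$$d(v,w)\le r/128\le\min(u_v,u_w)/32 .$$

Since $S=O(t)$, the result follows. $\square$

### 4.3 Reducing Uncertainty by Conditioning

We shall twice use the elementary bound

$$\ln(u/32+\tau)\le\ln(u+\tau)-\tfrac12\qquad\text{for }u\ge\tau>0. \tag{4}$$

**Lemma 11.** Let $0<\omega,\tau\le\frac12$. There is an $h=O(t^2\omega^{-2}\log^3(1/\tau))$ with the following property. For $k\ge3$ and $q\in\mathbb L_{k+h}$, at most $h$ adaptively chosen conditionings, interleaved with stabilization, produce a random $q'\in\mathbb L_k$ with $\mathbb E f(q')\le f(q)$. With probability at least $\frac12$, it satisfies

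$$f(q')>f^*\qquad\text{or}\qquad\rho\{w:u_w(q')>\tau\}<\omega. \tag{5}$$

*Proof.* Put $T=\lceil\log(1/\tau)\rceil$, $\kappa=c_0\omega^2/(tT)^2$ and $h=\lceil4T/\kappa\rceil$.

Stabilize the current pseudo-marginal, and stop if (5) holds. Otherwise, apply Lemma 10 to $A=\{w:u_w>\tau\}$, sample the resulting variable $v$ from its marginal, and condition on the outcome. Repeat, making at most $h$ conditionings. Neither operation increases the expected energy.

Consider the potential $\Phi=\sum_w\rho(w)\ln(u_w+\tau)$. It stays in an interval of length at most $T$, and stabilization does not increase it. By concavity, conditioning does not increase any of its terms in expectation.

For $w\in A'$, the value of $x_v$ predicts $x_w$ with error probability $d(v,w)$. So the expected new uncertainty of $w$ is at most $u_w/32$. By Jensen's inequality and (4), each conditioning lowers $\Phi$ by at least $\kappa/2$ in expectation.

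If the process failed to reach (5) with probability greater than $\frac12$, the total expected decrease would exceed $h\kappa/4\ge T$. This is impossible. $\square$

## 5 Results for Real Potentials

*Proof of Theorem 2.* Let $\alpha_k$ be the least $\alpha\ge0$ such that $f^*-f(q)\le\alpha N(f)$ for every model with packing number at most $t$ and every $q\in\mathbb L_k$. Then $\alpha_3\le1$, and $\alpha_k$ is nonincreasing in $k$.

Put $\tau=\epsilon/4$, $\omega=1/(2t)$ and $\eta=1/(4tK)$. Let $h=O(t^4\log^3(1/\epsilon))$ be given by Lemma 11. We claim that, if $k\geq 3$ and $\alpha_k\ge2\tau$, then

$$\alpha_{k+h}-2\tau\le(1-\eta/2)(\alpha_k-2\tau). \tag{6}$$

Write $\alpha=\alpha_k$. Take a model with $N>0$ and $q\in\mathbb L_{k+h}$, and apply Lemma 11. Every outcome satisfies $f^*-f(q')\le\alpha N$.

Suppose an outcome satisfies the second alternative in (5). By (3), the set $Z=\{w:u_w(q')\le\tau\}$ has $\rho(Z)\ge1/(2t)$. Define $g$ as in Lemma 8, taking $z_w$ to be the literal that is false with probability at most $\tau$. This model has the same edges as $f$, and $g^*\ge f^*$. Therefore

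$$f(q')+\frac{\tau N\rho(Z)}K\ \ge\ g(q')\ \ge\ (1-\alpha)g^*+\alpha g^{\rm LOC}\ \ge\ f^*-\alpha N+\frac{\alpha N\rho(Z)}{2K}.$$

Hence $f^*-f(q')\le\big(\alpha-\eta(\alpha-2\tau)\big)N$. The same bound holds trivially under the first alternative in (5). Averaging over outcomes proves (6).

After $O(t^2\log(1/\epsilon))$ applications of (6), we reach $\alpha_k\le\epsilon$. The level used is $O(t^6\log^4(1/\epsilon))$. $\square$

Say that $q$ *obeys* a partial assignment $\sigma$ if each assigned variable takes its assigned value with probability 1.

**Lemma 12** (Suboptimal assignments are detected). Let the model, $\epsilon$ and $k$ be as in Theorem 2. Suppose every configuration extending $\sigma$ has energy at least $f^*+\Delta$. If $q\in\mathbb L_k$ obeys $\sigma$, then

$$f(q)\ge f^*+\Delta-\epsilon(N+\Delta).$$

*Proof.* Substituting $\sigma$ gives a model with packing number at most $t$, minimum at least $f^*+\Delta$, and local optimum at least $f^{\rm LOC}$. Theorem 2 yields $f(q)\ge(1-\epsilon)(f^*+\Delta)+\epsilon f^{\rm LOC}$. $\square$

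*Proof of Theorem 3.* Put $k=\lceil C't^6\log^4(2t(1+N/\Delta))\rceil$ and $\epsilon=\Delta/(2k(N+\Delta))$. If the constant $C'$ is large enough, Theorem 2 applies with this $\epsilon$ at level $k-1$.

Let $x^*$ be the MAP configuration, and let $q\in\mathbb L_k$ differ from $\delta_{x^*}$. Put

$$\beta=\max_v q(x_v\ne x^*_v)>0,\qquad \hat q=\delta_{x^*}+\frac{q-\delta_{x^*}}{k\beta}.$$

On any set of at most $k$ variables, $q$ disagrees with $x^*$ with probability at most $k\beta$. So all local probabilities of $\hat q$ are nonnegative, and $\hat q\in\mathbb L_k$.

Under $\hat q$, some variable disagrees with $x^*$ with probability exactly $1/k$. Condition on it, using Lemma 12 when it disagrees and Theorem 2 when it agrees. This gives

$$f(\hat q)-f^*\ge\Delta/k-\epsilon(N+\Delta)>0 .$$

By linearity, $f(q)>f^*$. Thus $\delta_{x^*}$ is the unique optimum of LP+$\mathbb L_k$. $\square$

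## 6 Results on the Structure of MAP Configurations

Lemma 11 makes progress only with probability $\frac12$. To obtain tightness in the presence of ties, we need progress on every branch that contains a MAP configuration. In this Section, we return to the assumptions of §4.

For configurations $x,x'$, put $\rho(x,x')=\rho\{w:x_w\ne x'_w\}$. For a set $X$ of configurations, let $\mathrm{free}(X)$ be the set of variables that are not constant on $X$. Define

$$\varphi(\omega)=\frac{c_0\,\omega^2}{2t^2\lceil\log 2n\rceil^2}.$$

**Lemma 13** (Many free variables force a distant pair). If $X$ is a set of MAP configurations and $\rho(\mathrm{free}(X))\ge\omega>0$, then some $x,x'\in X$ satisfy $\rho(x,x')\ge\varphi(\omega)$.

*Proof.* For each free variable, choose two members of $X$ that differ on it. Let $q$ be uniform on the resulting list. Then $q$ is stable, $f(q)=f^*$, and every free variable has uncertainty at least $1/(2n)$. Lemma 10 gives $v$ and $A'$ with $\rho(A')\ge2\varphi(\omega)$.

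Draw $x$ from $q$ given $x_v=0$, and $x'$ from $q$ given $x_v=1$. Both conditioning events have probability at least $u_v$, while $d(v,w)\le u_v/32$ for $w\in A'$. Hence $x_w\ne x'_w$ with probability at least $15/16$ for each $w\in A'$. The expected distance is therefore at least $\varphi(\omega)$. $\square$

**Lemma 14** (A small test set). There is a set $R$ of at most $(2t\log2n)^{O(1)}$ variables with the following property. Every set $X$ of MAP configurations that agree on $R$ has $\rho(\mathrm{free}(X))<1/(2t)$.

*Proof.* Put $\xi=\varphi(1/(2t))$ and $\gamma=\varphi(\xi/4)/2$. Choose a maximal set $Y$ of MAP configurations at pairwise distance at least $\gamma$.

We first bound $|Y|$. Apply Lemma 11 to the uniform distribution on $Y$, with $\omega=\tau=\gamma/16$. No rounding occurs, and the energy is always $f^*$. Thus the procedure is a decision tree that partitions $Y$ into at most $2^h$ parts, where $h=(2t\log2n)^{O(1)}$. At least half of $Y$ lies in parts satisfying

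$$\sum_w\rho(w)u_w\le\omega+\tau=\gamma/8 .$$

The left side is the average distance of the part from its coordinatewise majority. By Markov's inequality, at least three quarters of such a part is at distance less than $\gamma/2$ from that majority. At most one member of $Y$ can be so close. Hence $\frac38|Y|\le2^h$.

Assign each MAP configuration to a member of $Y$ at distance less than $\gamma$. This gives $|Y|$ clusters, each of diameter less than $2\gamma=\varphi(\xi/4)$. By Lemma 13, the free variables of each cluster have measure less than $\xi/4$.

For two clusters, define their *conflict set* to consist of the variables that are constant on both, with opposite values. If $\rho(x,x')\ge\xi$, then the clusters of $x$ and $x'$ have a conflict set of measure at least $\xi/2$. There are at most $|Y|^2$ conflict sets. By a union bound, some set $R$ of $O(\xi^{-1}\log(2|Y|))$ samples from $\rho/\rho(V)$ meets every conflict set of measure at least $\xi/2$.

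Any two MAP configurations that agree on $R$ are then at distance less than $\xi$. A second application of Lemma 13 gives the result. $\square$

## 7 Combining the Results to Prove Theorem 1

Say that a model *fails at level $k$* if some $q\in\mathbb L_k$ has $f(q)<f^*$. Such a model has $N>0$. We now show that a failure can be passed to a model with smaller $N$, with no error term.

**Lemma 15** (Descent). Given $n,t,N_0\ge1$, there is an $h\le(2t\log(n+N_0))^{O(1)}$ with the following property. Let $f$ be a model on $n$ variables with integer potentials, packing number at most $t$, and $N(f)\le N_0$. If $f$ fails at a level $k\ge2h$, then there is a model $g$ that fails at level $k-h$, differs from $f$ only by integer singleton terms, and satisfies

$$N(g)\le\Big(1-\frac1{8tK}\Big)N(f).$$

*Proof.* Choose $h$ to be at least the level in Theorem 2 for $\epsilon=1/(2N_0+2)$, and at least the total number of conditionings made below. All pseudo-marginals in the proof then have level at least $h$. Energies of configurations differ by integers, so Lemma 12 with $\Delta=1$ gives the following fact:

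$$\text{if $q$ obeys an assignment with no MAP extension, then }f(q)\ge f^*+\tfrac12. \tag{7}$$

*Step 1: Conditioning on the test set.* Start with $f(q)<f^*$, and condition on the set $R$ of Lemma 14. Some outcome $\sigma$ still has energy below $f^*$, and we replace $q$ by that outcome. By (7), $\sigma$ extends to a MAP configuration $x^*$.

Let $U$ be the set of variables that are constant on all MAP extensions of $\sigma$. By Lemma 14 and (3), $\rho(U)>1/(2t)$. For $w\in U$, let $z_w$ be the literal that is true in $x^*$.

Replace $q$ by $\frac14q+\frac34\delta_{x^*}$. It still obeys $\sigma$ and has energy below $f^*$. Now $u_w=p_{z_w}\le\frac14$ for every $w\in U$. Put $\beta=\max_{w\in U}u_w$. If $\beta=0$, set $Z=U$ and go to Step 3.

*Step 2: Removing rare events.* For $v\in U$ with $u_v>0$, define a *repair at $v$* by

$$q\ \longleftarrow\ (1-u_v)\,q|_{z_v=1}+u_v\,\delta_{x^*}.$$

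This uses one level. The discarded branch obeys both $\sigma$ and $z_v=0$, so by (7) the energy falls by at least $u_v/2$. For $w\in U$, the new value of $p_{z_w}$ is $q(z_w=0,z_v=1)$, which is no larger than before. Stabilization also cannot increase $p_{z_w}$, because $p_{z_w}\le\frac14$. Both operations preserve the property of obeying $\sigma$.

First repair at a variable with $u_v=\beta$. From then on,

$$f(q)<f^*-\beta/2. \tag{8}$$

Put $\tau=\beta/(4(n+N))$, and repeat the following. Stabilize $q$, and let $A=\{w\in U:u_w>\tau\}$. Stop if $\rho(A)<1/(4t)$. Otherwise, apply Lemma 10 to $A$ and repair at the resulting variable $v$.

The uncertainties in $A$ lie in $(\tau,\beta]$, and so in $T=O(\log(n+N_0))$ dyadic intervals. For $w\in A'$, we have $q(z_v=z_w)\ge\frac12$, and hence $d(v,w)=q(z_v\ne z_w)$. The repair therefore reduces $u_w$ to at most $u_w/32$.

By (4), each repetition lowers $\sum_{w\in U}\rho(w)\ln(u_w+\tau)$ by $\Omega(t^{-4}T^{-2})$. This potential stays in an interval of length at most $\ln(1+\beta/\tau)=O(T)$. So we stop after $O(t^4T^3)$ repairs. Together with $|R|$, this gives the stated bound on $h$. Set $Z=\{w\in U:u_w\le\tau\}$.

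*Step 3: Adding penalties.* In either case, $\rho(Z)\ge1/(4t)$. With $\lambda_w$ as in Lemma 8, put

$$g=f+\sum_{w\in Z}\lceil\lambda_w\rceil\,\bar z_w .$$

The penalties vanish at $x^*$, so $g^*=f^*$. Lemma 8 gives $g^{\rm LOC}\ge f^{\rm LOC}+N/(8tK)$, which is the required bound on $N(g)$.

If $\beta=0$, then $g(q)=f(q)<g^*$. Otherwise, the penalty coefficients sum to at most $n+N$, so (8) gives

$$g(q)\le f(q)+\tau(n+N)<f^*-\beta/4<g^*. \qquad\square$$

*Proof of Theorem 1.* First let $s=0$. If $t=0$, Lemma 6 shows that LP+LOC is tight.

If $t\ge1$, put $N_0=n^2B$. This bounds the sum of the absolute values of the potentials, and hence bounds $N$. Let $h$ be given by Lemma 15, and put $j=\lceil8tK\ln(4N_0)\rceil$.

Suppose the model fails at level $(j+1)h$. Lemma 15 depends on the size of the potentials only through $N_0$, so we may apply it $j$ times. We obtain a model with integer potentials that still fails, and has

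$$0<N\le N_0\Big(1-\frac1{8tK}\Big)^j\le\frac14 .$$

This contradicts half-integrality. The relaxation is therefore tight at level $(j+1)h\le(2t\log(2nB))^{O(1)}$.

For general $s$, condition on the $s$ deleted variables. Each outcome gives a model with packing number at most $t$ and minimum at least $f^*$. In part 2, its potentials are integers of absolute value at most $nB$. Apply the case $s=0$ to each outcome and average. $\square$

## 8 Models with a Tree Decomposition

Following Choi et al. (2025), a signed graph $G$ has *OCP-treewidth* at most $w$ if it has a tree decomposition with bags $X_i$ and subsets $A_i\subseteq X_i$ such that:

- adjacent bags share at most $w$ vertices;
- every path in $G-A_i$ with both ends in $X_i$ lies entirely in $X_i$;
- the sum of $|A_i|$ and the packing number of $G[X_i\setminus A_i]$ is at most $w$.

The second condition implies that each component of $G-X_i$ has at most one neighbor in $X_i\setminus A_i$.

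*Proof of Theorem 4.* Let $k\ge w$ be a level given by Theorem 1 for packing number $w$ and potential bound $2n^2B$. Fix $q\in\mathbb L_{k+2w}$, and root the decomposition.

Let $Z_i$ be the intersection of $X_i$ with its parent bag, taken to be empty at the root. Let $V_i$ consist of the variables outside $Z_i$ that occur in the subtree at $i$. Let $f_i$ be the sum of the terms of $f$ that involve a variable of $V_i$. Write $g_i(x_{Z_i})$ for the minimum of $f_i$ over the variables in $V_i$. We prove, from the leaves upward, that $f_i(q)\ge g_i(q)$.

We have $f_i=e_i+\sum_j f_j$, where $j$ ranges over the children of $i$ and the terms of $e_i$ lie in $X_i$. By induction,

$$f_i(q)\ge\Big(e_i+\sum_jg_j\Big)(q).$$

Condition on $A_i\cup Z_i$, using at most $2w$ levels. Each $V_j$ is a union of components of $G-X_i$. Once $A_i$ is fixed, the minimum over each component depends on at most one remaining variable.

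Thus $e_i+\sum_jg_j$ becomes a pairwise model on $X_i\setminus(A_i\cup Z_i)$. It has packing number at most $w$, integer potentials of absolute value at most $2n^2B$, and minimum at least $g_i(x_{Z_i})$. Theorem 1 and averaging complete the induction. At the root, we obtain $f(q)\ge f^*$. $\square$

## 9 Discussion

The level must grow at least linearly in $t$, as the standard clique example shows (see Laurent, 2003). Take $n=3t+2$ and $f=\sum_{i<j}x_ix_j-\sum_ix_i$. This model has packing number $t$ and minimum $-1$. For $2\le k<n$, give every local pattern with exactly one 1 the probability $1/k$, and put the remaining mass on the all-zero pattern. This member of $\mathbb L_k$ has energy $-n/k<-1$. Hence level $3t+2$ is necessary in general, and the conclusion for almost balanced models cannot be extended to packing number 1 while staying at TRI.

We have not optimized the exponents. We also leave open whether a level depending only on $t$ is tight for all real potentials. Theorem 2 gives an approximation guarantee independent of $n$ and of the potentials, but for $t\geq 1$ our exact results require either integer potentials or a margin.

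Finally, our results complement the characterization of Weller (2016). Some sign patterns that are tight at level 3, such as cylindrical grids with two frustrated faces, have unbounded OCP-treewidth (Choi et al., 2025). It would be interesting to find a single condition that explains tightness in both settings.
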